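# A dense set of phase transitions in the text of the Random Language Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random Language Model (RLM) is an ensemble of context-free grammars with lognormal rule weights. In its scaling limit, the number $N$ of hidden symbols diverges at a fixed rescaled temperature $x$. The known phase diagram describes the hidden symbols and rules. We ask what the diagram is for a reader who knows the grammar but sees only the words. For normalized grammars whose vocabulary grows as a power of $N$, we prove that the entropy of any set of words on a fixed tree, in units of $\log N$, converges to a minimum cut.

We then treat the bulk of an infinite critical derivation, taking the long-text limit before the scaling limit. Suppose that each word retains the information in its hidden symbol to leading order. For $x>1/8$ the limiting entropy rate then has a single transition, at $x=1/4$. If a fixed fraction of the words, strictly between 0 and 1, is masked at random, the rate has a kink at every rational $x\in(1/8,1/4)$.

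Under the same assumption, these kinks also appear in unmasked text, in the amplitude of the $K^{-1/2}$ decay of predictive entropy with context length $K$. We find this amplitude explicitly and show that it peaks at $x=1/6$. We also compute its finite limit in the frozen phase $x<1/8$.

## I. Introduction

Measurements on language are made on words. They include the entropy rate, the extent to which deleted words can be restored, and the improvement of prediction with context [1, 2]. A generative grammar, on the other hand, is specified through symbols that never appear in the text. To compare the two, one must sum over all derivations of a given string.

Ref. [3] introduced the RLM and found numerically that its entropy falls as the distribution of rule weights broadens. Ref. [4] questioned whether this is a true transition at finite $N$. Refs. [5, 6] then identified a scaling limit, $N\to\infty$ at fixed $x=\tilde\epsilon_d\log N$, in which each row of the grammar is a Random Energy Model (REM). Rule use freezes at $x=1/8$, and Gaussian fluctuations break down at $x=1/2$. Between these values, the semi-annealed theory of Ref. [5] gives a smooth entropy of $(1-1/(8x))\log N$ per hidden symbol.

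That theory does not sum over the derivations of a string. It identifies the entropy of the text with the hidden entropy, which requires an unambiguous grammar, as Ref. [6] notes. To describe long contexts, Ref. [5] proposes two options: a mixture of grammars, or one grammar with a whole document as a single tree. Only the first is developed. More recently, Ref. [7] evaluated word entropies numerically on trees with four leaves, and Ref. [8] found a crossover to ambiguity in a related layered model.

Here we carry out the sum over derivations, to leading order, and solve the single-tree option. The transition regime turns out to contain a dense set of singularities, with a simple origin. In units of $\log N$, each branching injects an entropy $h=2-1/(4x)$, while each hidden symbol can transmit at most one unit. When $h=p/q$, the entropy of $q$ branchings exactly fills $p$ symbols, and two competing bottlenecks exchange roles. A random tree with partly observed leaves contains such a pair of bottlenecks for every fraction $0<p/q<1$.

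Several of the ideas have precedents. Minimum cuts govern random network codes [9, 10] and random tensor networks [11]. Our lower bound adapts the coding argument, which tracks where two messages can be distinguished, to lognormal rules that are reused at every vertex. The resulting recursion is a capped version of the Derrida–Retaux and tree-parking recursions [12, 13]. Staircase singularities are familiar from random-field chains [14].

A square-root entropy correction was conjectured for language by Hilberg [1]. Such corrections are realized by the processes of Ref. [15] and, through the height of a stack, by the spin chains of Ref. [16]. Power laws for two-point information in context-free grammars appear in Ref. [17]. Our concern is with the amplitude for a typical grammar and its dependence on temperature.

### A. Roadmap

We first prove the minimum-cut formula on finite trees (Theorem 1). We then use it to obtain the entropy rate of masked and unmasked text, and to locate the kinks (Theorem 2). Finally, we compute the dependence on context length on both sides of the freezing transition (Theorem 3). Estimates on single rows and on the distribution of hidden symbols are proved in the Appendices.

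### B. Model definition

We use model P of Ref. [5]. There are $N$ hidden symbols and $T$ terminals, which we call words. The rules $a\to a'a''$ and $a\to B$ have probabilities
$$
M_{aa'a''}\propto e^{X_{aa'a''}},\qquad O_{aB}\propto e^{Y_{aB}},
$$
with each row $M_a$ and $O_a$ normalized. The $X$ and $Y$ are independent centered Gaussians, of variances $\log N/(2x)$ and $\log T/(2y)$. The scaling limit is $N\to\infty$ with $x,y>0$ fixed and $\log T/\log N\to\tau\in(0,\infty)$. Define
$$
h=\Big(2-\frac1{4x}\Big)_+,\qquad s=\tau\Big(1-\frac1{4y}\Big)_+,\qquad \gamma=\min(1,\tau-s)>0. \tag{1}
$$
In units of $\log N$, these will be the entropy of a branching, the entropy of an emission, and the information that a word carries about its symbol. We call the surface *faithful* if $\gamma=1$. This holds, for example, when $T\ge N$ and $y\le1/4$, as in the estimates of Ref. [5] for natural languages.

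All entropies are computed at fixed grammar. Limits in $N$ are in probability over the grammar, and "w.h.p." means with probability tending to one. An *annealed* probability is averaged over the grammar as well.

Each vertex of a derivation emits with probability $p_E$ and branches otherwise. For $p_E>1/2$, concatenate independent sentences into a stationary text $(o_i)_{i\in\mathbb Z}$. The probability that word 0 is a given leaf of a given tree is proportional to the probability of that tree. Its depth is therefore geometric with ratio $2(1-p_E)$. The subtrees attached to its ancestors are independent and are placed left or right by fair coins.

Now let $p_E\downarrow1/2$ at fixed grammar. The depth diverges, and the start symbol is forgotten because $M>0$. The labelled tree converges locally to a stationary limit of the kind studied in Ref. [18]. We call its word sequence the *critical text*. It has the following description.

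The leaf $v_0$ of word 0 has ancestors $v_1,v_2,\dots$, which form the *spine*. At *step* $j$, the vertex $v_j$ has two children: $v_{j-1}$ and the root of a finite subtree, called *phrase* $j$. The sides on which the phrases lie are independent fair coins. Their shapes are independent critical trees, with $\mathbb P(t)=2^{-(2|t|-1)}$, where $|t|$ counts leaves. The length $k$ of a phrase satisfies $\mathbb E z^k=1-\sqrt{1-z}$.

Symbols descend the spine by the Markov chain
$$
Q_{aa'}=\tfrac12\sum_{a''}(M_{aa'a''}+M_{aa''a'}),
$$
whose stationary law we denote by $\nu$. The symbol $\sigma(v_j)$ has law $\nu$ and is independent of all phrase shapes. Together with everything at the steps above $j$, it is independent of the sides and shapes at steps $1,\dots,j$.

## II. Connection to network flow

We need two preliminary results, proved in Appendices A and B. The first collects REM estimates. Here $\psi$ is the digamma function.

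**Lemma 1.** *Let $\hat p$ be the weight of a rule sampled from the row $M_1$. Then $-\log\hat p/\log N\to h$ in annealed probability and in mean. The same holds for $O_1$, with $s$ in place of $h$. If $x<1/8$, then for $M_1$ the moment $\mathbb E\log^2\hat p$ stays bounded and $\mathbb E[-\log\hat p]\to\psi(1)-\psi(1-\sqrt{8x})$.*

The second shows that an infinite derivation is not trapped on exceptional symbols.

**Lemma 2.** *(i) Let $f$ be a symmetric function of the entries of a row, with $|f|=O(\log^2N)$ uniformly. For every $x$,*
$$
\sum_a\nu(a)f(M_a)-\mathbb Ef(M_1)\to0,\qquad \max_a\nu(a)\to0.
$$
*(ii) If $x>1/8$, the total variation distance between $\nu$ and the uniform law tends to zero.*

### A. Entropy in finite trees

Fix a finite binary tree and a set $A$ of observed leaves, with words $o_A$. For a set $U$ of vertices, define
$$
\begin{aligned}
\operatorname{cost}(U)={}&h\,\#\{\text{interior vertices in }U\}+s\,\#\{\text{leaves in }U\}\\
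&+\#\{\text{connected components of }U\}+\tau\,|A\setminus U|.
\end{aligned}
$$
This is the cost of describing $o_A$ by listing the top symbol of each component, the rules used in $U$, and the remaining words.

**Theorem 1.** *Let the root symbol be uniform. For all $x,y,\tau$,*
$$
\frac{H(o_A)}{\log N}\to F(A):=\min_U\operatorname{cost}(U). \tag{2}
$$
*For $x>1/8$, the same holds when the root symbol has law $\nu$.*

*Proof.* Given its sorted weights, each row is an independent, uniformly random arrangement of those weights. Sample a derivation $d$ from the root down, revealing only the entries that it uses. A row used for the first time gives a uniform output, with a weight distributed as in Lemma 1.

Fix $\epsilon>0$. With annealed probability $1-o(1)$, the derivation is then *regular*, meaning that:

- its symbols are distinct, and its words are distinct;
- its branching rules have weights at most $N^{-h+\epsilon}$;
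- its emission rules have weights at most $N^{-s+\epsilon}$.

For the upper bound, apply the chain rule to the description associated with $U$. The row at any given vertex is new with probability $1-o(1)$, and all row entropies are $O(\log N)$. The mean entropy of the rule at that vertex, given its symbol, is therefore $(h+o(1))\log N$ or $(s+o(1))\log N$. Hence
$$
\limsup \mathbb EH(o_A)/\log N\le F(A). \tag{3}
$$

For the lower bound, let $d'$ be a second derivation from the same grammar on the same tree. Let $\kappa(\omega)$ be the probability, at fixed grammar, that $d'$ has distinct symbols and produces the words $\omega$ on $A$.

Condition on the sorted rows and on a regular $d$, including the weights of its rules. Reveal $d'$ from the root down, stopping if it repeats a symbol. At an interior vertex $v$, the current row is new to $d'$, and $d$ has used it at no more than one vertex $w$. If $w$ exists, $d'$ copies the rule of $w$ with probability at most $N^{-h+\epsilon}$. In every other case, its output is uniform on at least $N^2-1$ pairs.

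A copy from $w\ne v$ cannot make $d'$ agree with $d$ at either child of $v$, since the symbols of $d$ are distinct. The same reasoning applies to emissions, since its words are distinct.

Let $U$ be the set of vertices at which $d$ and $d'$ have both the same symbol and the same rule. For a prescribed $U$, the event $o'_A=o_A$ requires the following, with the stated bounds on the successive conditional probabilities:

- agreement at the root if it lies in $U$, with probability $1/N$;
- a copy at each vertex of $U$, at most $N^{-h+\epsilon}$ or $N^{-s+\epsilon}$;
- at an interior vertex outside $U$ with $i\geq1$ children in $U$, agreement of those children without copying, at most $2N^{-i}$;
- at a leaf of $A\setminus U$, agreement of the word without copying, at most $2/T$.

Each component of $U$ thus contributes one factor $1/N$. Multiplying, and summing over the finitely many $U$, bounds the conditional mean of $\kappa(o_A)$ by $N^{-F(A)+O(\epsilon)}$. By Markov's inequality, $\kappa(o_A)$ obeys a bound of the same form with annealed probability $1-o(1)$.

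Let $P(\omega)\ge\kappa(\omega)$ be the full law of the words. Then
$$
P\{\omega:P(\omega)>2\kappa(\omega)\}\le2\sum_\omega[P(\omega)-\kappa(\omega)]\to0,
$$
because the sum is the probability that $d'$ repeats a symbol. So $-\log P(o_A)\ge(F(A)-O(\epsilon))\log N$ with annealed probability $1-o(1)$, and the entropy obeys a lower bound of this form w.h.p. With Eq. (3), this proves Eq. (2).

Finally, changing a law on $T^{|A|}$ points by $o(1)$ in total variation changes its entropy by $o(\log N)$. Lemma 2(ii) therefore gives the last assertion. ∎

### B. Capacities

The minimum can be found in one pass from the leaves. Consider the least cost within the subtree of $v$. Write it as $f_v$ when the parent of $v$ lies in $U$, and as $f_v+c_v$ otherwise. We call $c_v$ the *capacity* of $v$.

An observed leaf has $(f_v,c_v)=(s,\gamma)$, and an unobserved leaf has $(0,0)$. At an interior vertex, let $z_v$ be the sum of the capacities of its children $v',v''$. Comparing the choices $v\in U$ and $v\notin U$ gives
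$$
f_v=f_{v'}+f_{v''}+\min(h,z_v),\qquad f_v+c_v=f_{v'}+f_{v''}+\min(h+1,z_v).
$$
Therefore
$$
c_v=\min\{1,(z_v-h)_+\}. \tag{4}
$$
Summing over interior vertices gives
$$
F(A)=s|A|+\sum_v\min(h,z_v)+c_{\rm root}. \tag{5}
$$
Since $z_v=\min(h,z_v)+c_v+(z_v-h-1)_+$, telescoping gives a second form,
$$
F(A)=(s+\gamma)|A|-\sum_v(z_v-h-1)_+. \tag{6}
$$
We call $(z_v-h-1)_+$ the *overflow* at $v$. A single word has entropy $s+\gamma$, so the total overflow is the redundancy of the observed words.

Two facts follow from Eq. (4) by induction.

**(F1)** If $h\ge\gamma$, all capacities are at most $\gamma$ and there is no overflow.

**(F2)** If $h<\gamma$, a fully observed tree with $k$ leaves has root capacity $\min\{1,h+k(\gamma-h)\}$. Each of its interior vertices contributes $h$ to Eq. (5).

For example, take the balanced tree with four leaves, with $\gamma=1$, $s=0$ and $h<1$. All four words have entropy $1+3h$, and the first three have entropy $\min(1+3h,2+h)$. The last word therefore has conditional entropy $(2h-1)_+$, which already shows a kink at $x=1/6$.

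## III. Entropy rate in a large corpus

Observe each word of the critical text independently with probability $\rho$, and mask the rest. With $A$ the set of observed positions, define
$$
H_\rho=\lim_{K\to\infty}\frac1K H(o_{A\cap[1,K]}\mid A).
$$
The limit exists by subadditivity. The reader is not given the tree.

**Theorem 2.** *Let $x>1/8$ and $0<\rho\le1$. Then*
$$
\frac{H_\rho}{\log N}\to\Phi_\rho=\rho(s+\gamma)-\mathbb E(c'+c''-h-1)_+, \tag{7}
$$
*where $c',c''$ are the root capacities of two independent critical trees whose leaves are observed with probability $\rho$. Moreover:*

*(a) $\Phi_1=s+\min(h,\gamma)$. If $h\ge\gamma$, then $\Phi_\rho=\rho(s+\gamma)$ for every $\rho$.*

*(b) For $\rho<1$, the function $\Phi_\rho$ is concave in $h$. Its slope jumps at every $h\in(0,\gamma)$ for which $h/\gamma$ is rational. For a faithful surface, these points are all the rational $x\in(1/8,1/4)$.*

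The threshold $h=\gamma$ is
$$
x_*=\frac1{8-4\gamma}.
$$
Below it, the text carries all the entropy $h+s$ of the rules. Above it, an amount $h-\gamma$ per word is lost to ambiguity, and the entropy rate equals the entropy of a single word to leading order. Since $\gamma$ depends on $y$, this boundary couples the two temperatures.

### A. Reduction to finite trees

Fix a shape $t$ and one of its leaves, at depth $j$. The probability that word 0 is this leaf in a subtree of shape $t$ is $2^{-j}$ times the probabilities of the $j$ attached phrases. This equals $2\mathbb P(t)$. Subtrees of shape $t$ therefore have density $2\mathbb P(t)$ per word.

Call a maximal subtree with at most $r$ leaves a *chunk*. The chunks partition the text. Those of shape $t$ have density
$$
\lambda_r(t)=2\mathbb P(t)\,\mathbb P(k>r-|t|),\qquad |t|\le r,
$$
and their root symbol has law $\nu$. The total density $\lambda_r=\sum_t\lambda_r(t)$ tends to zero as $r\to\infty$, by dominated convergence.

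Let $H_t$ be the entropy of the observed words on $t$, with root law $\nu$, averaged over the mask. Then
$$
\sum_t\lambda_r(t)H_t-\lambda_r\log N\;\le\; H_\rho\;\le\;\sum_t\lambda_r(t)H_t+\log4. \tag{8}
$$
For the lower bound, condition on the tree and on the root symbols of the chunks. The chunks become independent, and each loses at most $\log N$ on average.

For the upper bound, first specify the forest of chunks that meet $[1,K]$. With one bit per vertex, this costs $K\log4+O_r(1)$. Then use subadditivity over chunks. In both bounds, the two boundary chunks are negligible as $K\to\infty$.

By Theorem 1, the sum in Eq. (8), divided by $\log N$, tends to
$$
\Phi^{(r)}=\sum_t\lambda_r(t)\,\mathbb E_AF(t,A).
$$
Every subtree with at most $r$ leaves lies in exactly one chunk. Hence Eq. (6) gives
$$
\Phi^{(r)}=\rho(s+\gamma)-\sum_{2\le|t|\le r}2\mathbb P(t)\,\mathbb E_A[\text{overflow at the root of }t].
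$$
If $t$ has root subtrees $t'$ and $t''$, then $2\mathbb P(t)=\mathbb P(t')\mathbb P(t'')$. Letting $r\to\infty$ proves Eq. (7).

For $h\ge\gamma$, part (a) follows from (F1). For $h<\gamma$ and $\rho=1$, (F2) gives $|\Phi^{(r)}-s-h|\le\lambda_r$, which completes part (a).

### B. Kinks

Each $F(t,A)$ is a minimum of affine functions of $h$. It is therefore concave, and so are $\Phi^{(r)}$ and $\Phi_\rho$.

Fix $h_0=\gamma p/q$, with $0<p<q$ coprime. We build a masked tree $g$ from the bottom up.

1. Start with a fully observed tree, large enough that its capacity is 1 for all $h$ near $h_0$. By (F2), its total overflow is affine in $h$ there.
2. Add $q$ vertices, one above another, each with a leaf as its other child. Observe the $j$th leaf exactly when $\lfloor jp/q\rfloor>\lfloor(j-1)p/q\rfloor$.
3. Add $\lceil2/h_0\rceil$ further vertices in the same way, with masked leaves.

After $j$ additions in stage 2, where $1\le j<q$, the capacity is $1+\gamma\lfloor jp/q\rfloor-jh$. Indeed, at $h_0$ this lies strictly between 0 and 1, so neither cutoff in Eq. (4) acts for nearby $h$. The $q$th vertex has overflow $q(h_0-h)_+$. Stage 3 brings the capacity to zero without overflow.

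Thus the slope of $F(g)$ drops by $q$ at $h_0$, and the root capacity of $g$ vanishes near $h_0$.

Distinct copies of $g$ in a masked tree are disjoint. Masking all their words changes no capacity outside them. If $(t,A)$ contains $n_g$ copies and $A^\circ$ is the remaining observed set, then Eq. (6) gives, near $h_0$,
$$
F(t,A)=F(t,A^\circ)+n_gF(g).
$$
Since $0<\rho<1$, the copies have a density $\lambda_g>0$. For every $r\ge|g|$, the function $\Phi^{(r)}-\lambda_gF(g)$ is concave on a fixed neighborhood of $h_0$. Its limit is concave too, so the slope of $\Phi_\rho$ drops by at least $q\lambda_g$. This completes the proof of Theorem 2. ∎

## IV. Predictive entropy and context length

A finite context acts as a mask, because it cuts through the constituents that cross its edge. Define
$$
\mathcal L(K)=H(o_0\mid o_{-K},\dots,o_{-1}),
$$
which decreases to $\mathcal L_\infty=H_1$.

The relevant capacities will form a Markov chain $\xi$ on $[0,1]$. For $0<h<\gamma$, it makes one of the moves
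$$
\xi\mapsto(\xi-h)_+,\qquad \xi\mapsto\min\{1,\ \xi+\min(1-h,\,k(\gamma-h))\}, \tag{9}
$$
each with probability $1/2$, where $k$ is an independent phrase length. Any $\lceil1/h\rceil$ consecutive downward moves send it to zero. It therefore converges geometrically to a unique stationary law.

**Theorem 3.** *For the critical text of a fixed grammar, there is a number $\mu\ge0$ such that*
$$
\mathcal L(K)=\mathcal L_\infty+\frac{2\mu+o(1)}{\sqrt{\pi K}}\qquad(K\to\infty). \tag{10}
$$
*In the scaling limit, $\mu$ behaves as follows.*

*(a) For $1/8<x<x_*$, we have $\mu/\log N\to m:=\mathbb E\min(h,\xi)>0$, with $\xi$ stationary. For $x\ge x_*$, we have $\mu/\log N\to0$.*

*(b) For a faithful surface and $1/8<x<1/4$,*
$$
m(h)=h-\sum_{j\ge1}\sum_{n\ge1}2^{-j-1}(jh-n)_+. \tag{11}
$$
*This function is differentiable at irrational $h$. At $h=p/q$ in lowest terms, its slope drops by $q2^{q-1}/(2^q-1)^2$. Its maximum is $1/3$, attained at $x=1/6$.*

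*(c) For $x<1/8$ and any $y,\tau$,*
$$
\mu\to\log2+\psi(1)-\psi(1-\sqrt{8x}). \tag{12}
$$

The five strongest kinks in part (b) are the following.

| $x$ | $1/7$ | $3/20$ | $1/6$ | $3/16$ | $1/5$ |
|---|---|---|---|---|---|
| $h$ | $1/4$ | $1/3$ | $1/2$ | $2/3$ | $3/4$ |
| $m$ | $7/30$ | $2/7$ | $1/3$ | $2/7$ | $7/30$ |
| drop in $dm/dh$ | $32/225$ | $12/49$ | $4/9$ | $12/49$ | $32/225$ |

### A. Reduction to the spine

Let $W_b^-$ and $W_b^+$ be the strings formed by the left and right phrases of steps $1,\dots,b$, in text order and without separators. Put $I_b=I(W_b^-;W_b^+)$. Let $\Xi_b$ list the sides and the spine rules of these steps, including the top symbol $\sigma(v_b)$. The two strings are independent given $\Xi_b$.

We repeatedly use the fact that conditioning on a variable changes a mutual information by at most the entropy of that variable.

Although the length $\ell=|W_b^\pm|$ has infinite mean, its entropy $\eta_b$ is small. Comparison with the law proportional to $(1+\ell)^{-2}$, followed by Jensen's inequality, gives
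$$
\eta_b\le1+2\,\mathbb E\log(1+\ell)\le1+8\log(1+b\,\mathbb Ek^{1/4})=O(\log 2b).
$$

**Lemma 3.** *For every grammar with positive weights and $N\ge2$, Eq. (10) holds. There is an absolute constant $C$ such that, for all $b\ge1$,*
$$
|\mu-I_b/b|\le C\log(Nb)/b. \tag{13}
$$

*Proof.* By the chain rule,
$$
D(K):=I(o_1,\dots,o_K;\,o_{\le0})=\sum_{j=0}^{K-1}[\mathcal L(j)-\mathcal L_\infty].
$$
Let $n_K$ be the first step at which the right phrases have total length at least $K$. Their renewal generating function is $(1-z)^{-1/2}$, and each step supplies a right phrase with probability $1/2$. Hence
$$
\mathbb En_K=2\sum_{i<K}\binom{2i}{i}4^{-i}\sim4\sqrt{K/\pi}.
$$

Divide the spine into blocks of $b$ steps, and put $J=\lceil n_K/b\rceil$. Let $Z_i$ record the lengths of the two strings of block $i$ and its two end symbols, $\sigma(v_{(i-1)b})$ and $\sigma(v_{ib})$. Let $Z=(Z_1,\dots,Z_J)$.

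The pairs of lengths are i.i.d., and $J$ is a stopping time for them. Wald's identity, applied to their log-probabilities, gives
$$
H(Z)\le(2\eta_b+\log N)\,\mathbb EJ+\log N.
$$

Given $Z$, the $J$ blocks, the word $o_0$, and the phrases above block $J$ are independent. The law of block $i$ depends only on $Z_i$. Let $\phi(Z_i)$ be the mutual information between its two strings under this law. It is at most $b\log(2N^2)$, because the strings become independent once the sides and spine rules are specified.

The past contains all $J$ left strings. The window $[1,K]$ consists of the first $J-1$ right strings and a prefix of the last. The information between past and window, given $Z$, therefore lies between $\mathbb E\sum_{i<J}\phi(Z_i)$ and $\mathbb E\sum_{i\le J}\phi(Z_i)$.

The event $\{J\ge i\}$ depends only on sides and shapes in lower blocks, so it is independent of $Z_i$. Thus
$$
\mathbb E\sum_{i\le J}\phi(Z_i)=\mathbb EJ\cdot I(W_b^-;W_b^+\mid Z_1).
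$$
Removing the conditioning on $Z$ and on $Z_1$, we obtain
$$
|D(K)-I_b\,\mathbb EJ|\le C\log(Nb)\,\mathbb EJ+Cb\log N.
$$

Since $\mathbb EJ/\mathbb En_K\to1/b$, every limit point of $D(K)/\mathbb En_K$ is within $C\log(Nb)/b$ of $I_b/b$. As $b$ is arbitrary, there is a single limit $\mu$, and it satisfies Eq. (13).

Thus $D(K)=(4\mu+o(1))\sqrt{K/\pi}$. Its summands are nonincreasing, so the $K$th lies between their averages over $[(1-\epsilon)K,K]$ and $[K,(1+\epsilon)K]$. Letting $K\to\infty$ and then $\epsilon\to0$ gives Eq. (10). ∎

### B. Transition regime

Let $x>1/8$ and fix $b$. In the subtree of $v_b$, let $A^-$ and $A^+$ be the leaves of the left and right phrases.

The sides and lengths of the $b$ phrases have finite entropy, independent of $N$. For each of their values there are finitely many shapes, and the conditional mutual information is at most $3b\log N$. Theorem 1 and dominated convergence therefore give
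$$
\frac{I_b}{\log N}\to\mathbb E\big[F(A^-)+F(A^+)-F(A^-\cup A^+)\big]. \tag{14}
$$
If $h\ge\gamma$, the right side vanishes by (F1).

Suppose $h<\gamma$, and let $\xi_j^\pm$ be the capacity of $v_j$ when only $A^\pm$ is observed. By Eq. (4) and (F2), each of these sequences is the chain (9), started at zero.

Insert Eq. (5) into Eq. (14). The terms inside the phrases cancel, and the root terms are bounded. A spine vertex $v_j$ with a left phrase contributes
$$
h+\min(h,\xi_{j-1}^+)-h,
$$
and the case of a right phrase is symmetric. The side at step $j$ is independent of $\xi_{j-1}^\pm$, so the right side of Eq. (14) is
$$
\sum_{j<b}\mathbb E\min(h,\xi_j)+O(1)=bm+O(1).
$$
Now use Eq. (13), letting $N\to\infty$ and then $b\to\infty$. This gives the limits in part (a). After an upward move $\xi\ge\gamma-h$, so $m\ge\frac12\min(h,\gamma-h)>0$.

### C. The staircase

For $\gamma=1$ the two moves are $\xi\mapsto(\xi-h)_+$ and $\xi\mapsto\min(1,\xi+1-h)$. Without the cutoffs, both are the same rotation by $-h$ modulo 1. This makes the chain solvable.

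If $\xi\le h$, the downward move resets the chain to 0. If $\xi>h$, the upward move resets it to 1. In either case, call the other move *free*. Resets occur independently with probability $1/2$, and a free move from 0 or from 1 leads to $1-h$.

In the stationary chain, exactly $j\ge1$ free moves have occurred since the last reset with probability $2^{-j-1}$. In that case
$$
\xi=\lfloor jh\rfloor+1-jh\in(0,1].
$$
This value is at most $h$ precisely when $j=j_n:=\lceil n/h\rceil-1$ for some $n\ge1$, and it then equals $n-j_nh$. The balance relation $\mathbb P(\xi=0)=\frac12\mathbb P(\xi\le h)$ now gives
$$
\mathbb P(\xi=0)=\sum_n2^{-j_n-1}.
$$
Consequently
$$
h-m=\mathbb E(h-\xi)_+=\sum_n2^{-j_n-1}\big[(j_n+2)h-n\big]=\sum_n\sum_{j>j_n}2^{-j-1}(jh-n).
$$
Since $j>j_n$ is equivalent to $jh\ge n$, this is Eq. (11).

The right derivative of $m$ is the uniformly convergent series
$$
1-\sum_{j\ge1}j\lfloor jh\rfloor2^{-j-1}.
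$$
It is continuous at irrational $h$. At $p/q$ it drops by $\sum_{i\ge1}iq\,2^{-iq-1}=q2^{q-1}/(2^q-1)^2$. At $h=1/2$ the one-sided slopes are $\pm2/9$ and $m=1/3$. Concavity completes part (b).

### D. Frozen regime

For $x<1/8$ the mechanism is different: each side of the text nearly determines the whole spine. Define
$$
\bar H=\sum_a\nu(a)H(M_a),\qquad \bar V=\sum_{a,a',a''}\nu(a)M_{aa'a''}\log^2M_{aa'a''}.
$$
By Lemmas 1 and 2(i), $\bar H\to\psi(1)-\psi(1-\sqrt{8x})$, and $\bar V$ is w.h.p. bounded by a constant.

The chain rule gives $H(\Xi_b)=H(\nu)+b(\log2+\bar H)$. Since the two strings are independent given $\Xi_b$,
$$
H(\Xi_b)-H(\Xi_b\mid W_b^-)-H(\Xi_b\mid W_b^+)\le I_b\le H(\Xi_b).
$$
Put $e_b^\pm=H(\Xi_b\mid W_b^\pm,\sigma(v_b))$. For $j$ blocks of $b$ steps, reveal the string lengths and the top symbol, and apply the chain rule downward. This gives
$$
H(\Xi_{jb}\mid W_{jb}^\pm)\le\log N+j(\eta_b+e_b^\pm).
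$$
Letting $j\to\infty$ and using Eq. (13), we find
$$
0\le\log2+\bar H-\mu\le(2\eta_b+e_b^-+e_b^+)/b. \tag{15}
$$
It suffices to show that, for each fixed $b$, we have $e_b^\pm\le\bar H+1$ w.h.p. We treat $e_b^-$; the other case is its mirror image.

Let $i_0$ be the lowest step with a left phrase, with $i_0=b+1$ if $W_b^-$ is empty. If it is not empty, consider the path from $v_b$ to its last word. Record this path by its turns and by the ranks of its rules within their rows, the heaviest rule having rank 1. Its last left turn is at $v_{i_0}$. Together with $\sigma(v_b)$, it therefore determines $i_0$ and all steps of $\Xi_b$ from $i_0$ upward.

We claim that the last word and $\sigma(v_b)$ determine this path, w.h.p., with error probability at most any prescribed $\epsilon>0$. There are three points to check.

1. *There are boundedly many likely paths.* The path length is at most $b$ plus a geometric variable. Given the tree, a symbol at depth $d$ has law at most $2^d\nu$, because each one-sided transition matrix is at most $2Q$. A rule of rank $r$ has weight at most $1/r$. The rank at that vertex thus exceeds $R$ with probability at most $2^d\bar V/\log^2R$. Choosing first a depth cutoff and then $R$, the path has length and ranks at most $R$, except with probability $\epsilon/2$.

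2. *These paths end at distinct symbols.* From a fixed top symbol, only boundedly many row entries are involved, so a coincidence has annealed probability $O_R(1/N)$. The expected number of top symbols with a coincidence is thus bounded. Their total $\nu$-mass tends to zero, since $\max\nu\to0$.

3. *The word identifies the endpoint.* On seeing the word $B$, choose the endpoint $a$ that maximizes $O_{aB}$. Fix $0<\delta<\tau-s$, and average over $O$, which is independent of $M$. The true endpoint has $O_{aB}\ge N^{-s-\delta}$ with probability $1-o(1)$. Any other endpoint does so with probability at most $N^{s+\delta}/T\to0$.

This proves the claim. When decoding fails, describe the steps from $i_0$ upward directly. This costs at most $Cb+2\sum_{j\le b}\log r_j$, where $r_j$ is the rank at $v_j$. Since $\mathbb E\log^2r_j\le\bar V$, the Cauchy–Schwarz inequality bounds their conditional entropy by
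$$
\log2+Cb\sqrt{\epsilon(1+\bar V)}.
$$
This is less than 1 for small $\epsilon$.

The remaining steps $j<i_0$ have known sides. The event $\{j<i_0\}$ has probability $2^{-j}$ and is independent of $\sigma(v_j)$. Their rules therefore cost at most $\sum_j2^{-j}\bar H\le\bar H$.

Hence $e_b^-\le\bar H+1$ w.h.p. Taking $N\to\infty$ and then $b\to\infty$ in Eq. (15) proves part (c), and completes Theorem 3. ∎

## V. Conclusion

The words of the RLM have a phase structure that the entropy of its rules does not show. For a faithful surface, the critical text is uncorrelated at order $\log N$ when $x\ge1/4$. For $1/8<x<1/4$, distant context is worth an amount of order $\log N/\sqrt K$, and its coefficient is singular at every rational temperature. For $x<1/8$, it is worth only an amount of order $1/\sqrt K$. Distant context is thus most useful at $x=1/6$, well inside the unfrozen regime.

The results concern model P with critical branching. We have not treated the unnormalized model W, or the critical text at $x=1/8$. We prove no rate of convergence in $N$, and we expect that only kinks with small denominators could be resolved numerically. The fits to language-model data in Ref. [5] decay faster than $K^{-1/2}$. Equation (10) therefore gives a way to distinguish the single-tree option from the grammar mixture used there.

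## Appendix A: Estimates for a single row

We use the following REM results [19]. Let $G_1,\dots,G_n$ be independent centered Gaussians of variance $v\log n$, and let $p_i=e^{G_i}/\sum_je^{G_j}$.

- For $\beta>0$, the ratio $\log\sum_ie^{\beta G_i}/\log n$ converges in probability to $\varphi(\beta)$. Here $\varphi(\beta)=1+\beta^2v/2$ if $\beta^2v\le2$, and $\varphi(\beta)=\beta\sqrt{2v}$ otherwise.
- For $v>2$, the ranked weights converge in law to the Poisson–Dirichlet distribution $\mathrm{PD}(\alpha,0)$, with $\alpha=\sqrt{2/v}$. A size-biased pick from that distribution has law $\mathrm{Beta}(1-\alpha,\alpha)$ [20].

*Proof of Lemma 1.* Sample an index $I$ from $(p_i)$. Since $\varphi$ is differentiable, the exponential Markov inequality at $\beta=1\pm\delta$ gives $G_I/\log n\to\varphi'(1)$. Hence
$$
-\log p_I/\log n\to\varphi(1)-\varphi'(1)=(1-v/2)_+.
$$
Every row satisfies $\mathbb P(p_I<e^{-u}/n)\le e^{-u}$. This gives convergence in mean, and also the uniform bound $\sum_ip_i\log^2p_i=O(\log^2n)$ needed to apply Lemma 2 in Sec. IV D. Now take $(n,v)=(N^2,1/(4x))$ or $(T,1/(2y))$.

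For $x<1/8$ we need uniform integrability. Let $\Theta(u)=\mathbb P(G_1>u)$, and define $G_*$ by $\Theta(G_*)=1/n$. The hazard rate $-\Theta'/\Theta$ is increasing, and its value $\alpha_n$ at $G_*$ tends to $\alpha=\sqrt{8x}<1$.

Let $G'=\max_{i\ge2}G_i$, so that $\mathbb E\Theta(G')=1/n$. For $0<t<1$,
$$
\mathbb P(p_1\ge t)\le\mathbb E\,\Theta\big(\min(G',G_*)+\log t\big)\le t^{-\alpha_n}\,\mathbb E[\Theta(G')+1/n]=2t^{-\alpha_n}/n.
$$
It follows that $\mathbb P(e^{-j-1}<p_I\le e^{-j})\le2e^{-j+\alpha_n(j+1)}$. Thus $-\log p_I$ has uniformly exponential tails. Its second moment is bounded, and its mean converges to
$$
\mathbb E[-\log\mathrm{Beta}(1-\alpha,\alpha)]=\psi(1)-\psi(1-\alpha).\qquad∎
$$

## Appendix B: The stationary law of hidden symbols

### 1. Rows seen by a long derivation

To prove Lemma 2(i), we reveal the grammar along a walk, as is done for sparse random Markov chains in Ref. [21]. Run $Q$ from a fixed symbol for $t=\lfloor N^{1/5}\rfloor$ steps. At each step, sample a rule and move to one of its children by a fair coin. Reveal a sorted row on its first visit, and the children of a rule on its first use.

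A new rule is uniform among at least $N^2-t$ pairs. Reveal its two symbols in turn, and call either one a *collision* if that symbol has already appeared. Each has conditional probability $O(t/N)$ of being a collision. Two or more collisions therefore occur with annealed probability $O(t^4/N^2)=O(N^{-6/5})$.

Until the first collision, the visited symbols are distinct. Let $V$ be the set visited by then. Unless a second collision occurs, every revealed rule has at most one child in $V$. The walk then leaves $V$ with probability at least $1/2$ at each step, and once it leaves, it never again repeats a symbol. So, except with probability $O(N^{-6/5})$, there are at most $\log^2N$ repeated visits.

The values of $f$ at successive newly visited symbols are independent copies of $f(M_1)$. By Hoeffding's inequality, both of the following hold outside an event of annealed probability $O(N^{-6/5})$:

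- the time average of $f$ is within $2N^{-1/20}$ of $\mathbb Ef(M_1)$;
- no symbol occupies more than a fraction $(1+\log^2N)/t$ of the time.

Apply Markov's inequality and a union bound over starting symbols. W.h.p., the exceptional event has probability at most $N^{-1/10}$ at fixed grammar, from every starting symbol. We may therefore start the walk from $\nu$. The expected time average is then $\sum_a\nu(a)f(M_a)$, and the expected fraction of time at $a$ is $\nu(a)$. Both assertions follow. ∎

### 2. Uniformity above freezing

We use Proposition 1.1 of Ref. [22]. If $u_{ij}\in[0,1]$, $\Pi$ is a uniform permutation, and $\Sigma=\sum_iu_{i\Pi(i)}$, then
$$
\mathbb P(|\Sigma-\mathbb E\Sigma|\ge w)\le2\exp\!\Big(-\frac{w^2}{4\mathbb E\Sigma+2w}\Big).
$$

Let $h>0$, and obtain $\tilde Q$ from $Q$ by deleting all rules of weight greater than $N^{-h/2}$. By Lemmas 1 and 2(i), the $\nu$-average $\delta_N$ of the deleted mass tends to zero.

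Condition on the sorted rows, and fix $0<\epsilon<1$. For a set $S$ of symbols, $N^{h/2}\tilde Q(a,S)$ is a permutation sum as above, with mean at most $N^{h/2}|S|/N$. Define
$$
\Gamma(S)=\{a:\tilde Q(a,S)>|S|/N+\epsilon\}.
$$
The events $\{a\in\Gamma(S)\}$ are independent. Each has probability at most $\theta=2\exp(-\epsilon^2N^{h/2}/6)$.

For $1\le k\le N$, put $j=\lceil kN^{-h/4}\rceil$. The probability that some $S$ of size $k$ has $|\Gamma(S)|\ge j$ is at most
$$
N^k(N\theta)^j\le\big(N^{N^{h/4}+1}\theta\big)^j.
$$
The sum over $k$ tends to zero. Hence, w.h.p., $|\Gamma(S)|<|S|N^{-h/4}$ for every nonempty $S$.

Stationarity gives
$$
\nu(S)\le|S|/N+\epsilon+\delta_N+\nu(\Gamma(S)).
$$
After $\lceil4/h\rceil$ iterations the set is empty. So, simultaneously for all $S$,
$$
\nu(S)\le|S|/N+\lceil4/h\rceil\,(\epsilon+\delta_N+N^{-h/4}).
$$
Since $\epsilon$ is arbitrary, Lemma 2(ii) follows. ∎
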